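# Global Polar Coordinates for Two-Input Nonholonomic Systems: One Ray of Discontinuity, and the Obstruction in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar coordinates make unicycle parking a smooth stabilization problem. We ask which other systems have such coordinates, and how small the set where they break down can be. Consider a driftless system on $\mathbb R^n$ with two pointwise independent input fields that satisfy the Lie algebra rank condition. Remove one ray, namely an unknotted trajectory from the target to infinity. For $n\ge4$, the complement always has polar coordinates in which a smooth static feedback makes the closed loop exactly linear, with assignable eigenvalues and a strict barrier control Lyapunov function (CLF). For $n=3$, when the first bracket suffices for controllability, this holds if and only if the associated contact structure is tight, as it is for the unicycle. Extended to the ray, the feedback is globally asymptotically stabilizing in Cartesian coordinates, for Carathéodory solutions. For $n\ge4$ it may be unbounded near the ray. No bounded set can replace the ray. The results are existence theorems.

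## I. Introduction

A nonholonomic vehicle admits no continuous static stabilizer [2]. Yet the unicycle has smooth ones in polar coordinates [3], and Todorovski, Kim, Astolfi and Krstić [1] equip them with strict barrier CLFs and eigenvalue assignment. Two prices are paid: the feedback breaks down on a surface in the Cartesian state space, and the target is attractive there without being stable. This paper determines how far the method reaches and how much of each price is necessary.

### A. Results preview

For controllable two-input systems on $\mathbb R^n$, the answer is as follows.

| States | Polar coordinates off one trajectory | Cartesian stability |
|---|---|---|
| $n\ge4$ | always | yes |
| $n=3$, contact, tight | always | yes, with locally bounded feedback |
| $n=3$, contact, overtwisted | never | not applicable |

The obstruction in the last row has a concrete meaning. A region of a three-state contact system can have polar coordinates only if it is feedback equivalent to an open part of the unicycle.

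### B. Literature

*Designs in polar coordinates.* Astolfi [4] treats chained systems by a $\sigma$-process that excludes a hyperplane. Since [1], explicit designs have appeared for the bicycle [5], the tractor-trailer [6] and a spatial vehicle [7]. Each uses the geometry of its vehicle and gives attractivity in Cartesian coordinates.

*General systems.* Coron [8] stabilizes controllable driftless systems by periodic feedback. Among static laws, patchy feedbacks [9] switch across hypersurfaces, and Rifford's smooth feedbacks [10] attract an open dense set of full measure. The closest general result is that of Rifford and Trélat [11]. When there are no singular minimizers, they obtain a stabilizer that is smooth off a set of dimension at most $n-1$. Here that dimension drops to one, with no assumption on singular curves. Their feedback is locally bounded and leaves its singular set at once. Ours keeps the ray invariant, and we prove local boundedness only for $n=3$.

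*Geometric tools.* For three states we use contact topology [13]–[18]. For more states we modify vector fields inside flow boxes, as Wilson does with plugs [19]. Martínez-Aguinaga and del Pino [20] found the same dimension threshold for individual horizontal knots. Agrachev and Caponigro [21] realize diffeomorphisms by time-varying feedback, and Proposition 2 below is a static counterpart.

### C. Contributions and Organization

We establish the table above, show that the ray cannot be replaced by a bounded set, and treat general state constraints for three states. Section II gives the definitions and Section III the results. Section IV treats three states. Sections V and VI treat four or more.

## II. Two-Input Systems in Cartesian and Polar Representations

### A. Model

On a manifold $M$ of dimension $n=k+1\ge3$, with target $x^*$, consider
$$\dot x=u_1f_1(x)+u_2f_2(x).\tag{1}$$
**Throughout, $f_1,f_2$ are smooth and independent at every point, and together with their iterated brackets they span every tangent space.** Curves and fields tangent to $\Delta=\operatorname{span}(f_1,f_2)$ are *horizontal*. When $M=\mathbb R^n$ we take $x^*=0$. A *ray* is the image of a closed coordinate half-axis under a diffeomorphism of $\mathbb R^n$ that fixes $0$.

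For $n=3$, the system is *contact* if $f_1,f_2,[f_1,f_2]$ are independent everywhere. It is then *overtwisted* if some embedded disc is tangent to $\Delta$ along its whole boundary, and *tight* otherwise. A diffeomorphism carrying one such plane field to another is a *contactomorphism*, that is, a static feedback equivalence.

The unicycle on $\mathbb R^3$ is equivalent to the nonholonomic integrator $\ker(dz+x\,dy-y\,dx)$, which is tight [13]. In cylindrical coordinates, $\ker(\cos r\,dz+r\sin r\,d\phi)$ is overtwisted.

### B. Polar coordinates

Fix any Hurwitz $k\times k$ companion matrix $A$, so that $(A\theta)_i=\theta_{i+1}$ for $i<k$.

**Definition 1.** *Polar coordinates* on an open set $\Omega\subset M\setminus\{x^*\}$ consist of smooth maps
$$\beta:[0,\infty)\times\mathbb R^k\to M,\qquad u:[0,\infty)\times\mathbb R^k\to\mathbb R^2$$
with the following properties.

1. $\beta(0,\theta)=x^*$ and $u(0,\theta)=0$.
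2. $\beta$ maps $\{\rho>0\}$ diffeomorphically onto $\Omega$.
3. In the coordinates $x=\beta(\rho,\theta)$, system (1) with the feedback $u$ reads
$$\dot\rho=-\rho,\qquad\dot\theta=A\theta.\tag{2}$$

For $M=\mathbb R^n$, they are *calibrated* if $\alpha_1(|x|)\le\rho\le\alpha_2(|x|)$ on $\Omega$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$.

As in [1], the design is modular and smooth up to $\rho=0$. If $A^\top\Pi+\Pi A=-I$, then $V=\rho^2+\theta^\top\Pi\theta$ is a strict CLF. By property 1, the state and the inputs converge exponentially along every trajectory. In the calibrated case, $V$ tends to infinity at every point of $\partial\Omega\setminus\{0\}$, so it is a barrier CLF.

## III. Summary of the Results

**Theorem 1 (One ray).** *Let $M=\mathbb R^n$ and let $L$ be a horizontal ray.*

*(a) If $n\ge4$, then $\mathbb R^n\setminus L$ has calibrated polar coordinates. This also holds for rays that are not horizontal. If $L$ is straight and $\varepsilon>0$, one can arrange $(1-\varepsilon)|x|\le\rho\le(1+\varepsilon)|x|$.*

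*(b) If $n=3$ and the system is contact, then $\mathbb R^3\setminus L$ has polar coordinates if and only if the system is tight. They can then be chosen calibrated, with a feedback that is bounded on bounded sets of states.*

*Horizontal rays exist in case (a) and in the tight case of (b).*

**Theorem 2 (State constraints).** *Let $n=3$ and let the system be contact. Let $\Omega\subset M\setminus\{x^*\}$ be open, and let $\gamma:[0,1]\to M$ be an embedded horizontal arc with $\gamma(0)=x^*$ and $\gamma((0,1])\subset\Omega$. Suppose that the pair $(\Omega,\gamma((0,1]))$ is diffeomorphic to $\mathbb R^3$ with a closed half-axis. Then $\Omega$ has polar coordinates if and only if the system is tight on $\Omega$.*

For the unicycle on $\mathbb R^2\times S^1$, every such $\Omega$ lifts to $\mathbb R^3$ and is therefore tight. Its boundary may thus encode obstacles and position-dependent heading limits of any shape.

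**Corollary 1 (Cartesian stability).** *In the positive cases of Theorem 1, with $L$ horizontal, there is a feedback on $\mathbb R^n$, smooth off $L$, whose Carathéodory solutions are unique and satisfy a global $\mathcal{KL}$ estimate in $|x|$.*

*Proof.* Off $L$, use the polar feedback, which gives $|x(t)|\le\alpha_1^{-1}(e^{-t}\alpha_2(|x(0)|))$. On $L$, choose the inputs so that the arclength $r$ from the origin obeys $\dot r=-r$. The flow (2) is complete in both time directions, so no solution passes between $L$ and its complement. ∎

This is consistent with the impossibility results [12], which concern set-valued regularizations such as Filippov's.

**Proposition 1 (No bounded set suffices).** *Let $S\subset\mathbb R^n$ be closed with $0\in S$, and let $u$ be locally Lipschitz off $S$. Suppose that solutions starting off $S$ stay off $S$ and converge to $0$, uniformly on compact sets. Then $S$ meets every sphere centered at $0$.*

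*Proof.* Let $X$ be the closed-loop field and $\varphi_t$ its flow, and suppose that a sphere misses $S$. There are no equilibria or periodic orbits off $S$. On the sphere, $(\varphi_t(x)-x)/t$ is therefore a nowhere zero homotopy from $X$ to a map homotopic to $-x$. So $X$ has degree $\pm1$. But $u_1(x)f_1(rx)+u_2(x)f_2(rx)$, $0\le r\le1$, joins $X$ to a map into a plane, which has degree zero. ∎

## IV. Three States

### A. Preliminaries

We use three standard facts.

**(F1)** An embedded horizontal arc has a neighborhood with coordinates in which $\Delta=\ker(dz-y\,dx)$ and the arc lies on the $x$-axis [18]. Near each of its points, the arc is crossed once by arbitrarily small convex meridian discs. These have horizontal boundary, Thurston–Bennequin invariant $\mathrm{tb}=-1$, and a standard collar [17].

**(F2)** Let $D_1,D_2$ be discs in tight contact manifolds, with horizontal boundaries and $\mathrm{tb}=-1$. Let $\phi$ be a contactomorphism between neighborhoods of the boundaries that takes a standard collar of $D_1$ to a collar of $D_2$. After isotopies of the discs, fixed near the boundaries and supported arbitrarily near the discs, the germ of $\phi$ extends to a contactomorphism between neighborhoods of the discs, taking $D_1$ to $D_2$. This combines the relative forms of convex approximation, Giroux's criterion (which leaves one dividing arc), and the flexibility theorem [16], [17, §3].

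**(F3)** Two tight contact structures on a closed 3-ball that agree near the boundary are isotopic relative to it [14].

### B. The obstruction

*Proof of necessity in Theorems 2 and 1(b).* Suppose that $\Omega$ has polar coordinates. Put $s=\log\rho$ and $c=\rho^A\theta$, which is constant along (2). Since $\Omega$ is simply connected,
$$\Delta=\operatorname{span}(\partial_s,\ \cos\phi\,\partial_{c_1}+\sin\phi\,\partial_{c_2})$$
for a real-valued function $\phi(s,c)$. The contact condition is $\partial_s\phi\ne0$. Hence $(s,c)\mapsto(c,\phi)$ is an injective local diffeomorphism into the unicycle, with position $c$ and heading $\phi$. It preserves $\Delta$, so $\Omega$ is tight.

For Theorem 1(b), it remains to move any overtwisted disc $D\subset\mathbb R^3$ off $L$. Extend $L$ slightly past $0$ and apply (F1), so that $L=\{x\ge0\}$ on the axis. Say $D\cap L\subset\{x\le R\}$. Take a compactly supported $\chi\ge0$ equal to $1$ near $[0,R]$. The contact field with Hamiltonian $-\chi y$ equals $\chi\partial_x$ on the axis. Its flow eventually takes $L$ into $L\cap\{x>R\}$, so the inverse flow takes $D$ off $L$. ∎

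### C. The nonholonomic integrator

**Lemma 1.** *The nonholonomic integrator has calibrated polar coordinates off a straight horizontal ray, with $|u|\le C\rho$.*

*Proof.* On $P=\mathbb R_s\times\mathbb R^2_\theta$, where $s=\log\rho$, the field (2) is horizontal for the contact form $\varpi=d\theta_1+\theta_2\,ds$. Writing $\theta=e^\ell(\cos\vartheta,\sin\vartheta)$ gives
$$e^{-\ell}\varpi=\cos\vartheta\,d\ell+\sin\vartheta\,(ds-d\vartheta).$$
Substitution shows that the right side is preserved by the inversion
$$(s,\ell,\vartheta)\mapsto(s+\sin2\vartheta,\ -\ell-\cos2\vartheta,\ \pi-\vartheta).\tag{3}$$
Glue two copies of $P$ along $\{\theta\ne0\}$ by (3). The result is an $\mathbb R$-invariant contact structure on $S^2\times\mathbb R$. It consists of the first copy and one further horizontal orbit, the axis of the second copy. The generator $\partial_s$ is horizontal exactly over one circle, given by $\theta_2=0$ in both charts.

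The punctured integrator, with the dilations $(e^sx,e^sy,e^{2s}z)$, has the same description, with the circle $z=0$. Identify the two spaces equivariantly, matching circles, sides and orientations. After rescaling, their invariant contact forms are $\lambda_i+w\,ds$, with 1-forms $\lambda_i$ on $S^2$ and the same function $w$. The contact condition is a linear inequality in $\lambda_i$. So Gray's argument [18], applied to the linear interpolation, gives an equivariant contactomorphism, as in [16].

The added orbit becomes a straight half-line in $z=0$. On its complement we obtain
$$\beta(\rho,\theta)=(\rho b_1(\theta),\rho b_2(\theta),\rho^2b_3(\theta)),\qquad u=\rho\,\bar u(\theta),$$
with $b$ and $\bar u$ smooth. Because (3) shifts $s$ by a bounded amount, $b$ stays in a compact subset of $\mathbb R^3\setminus\{0\}$. This gives calibration. The field (2) is invariant under shifts of $s$ and $\ell$, so it is bounded near the axis of the second chart. Hence $\bar u$ is bounded. ∎

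### D. Transplanting the design

The next lemma is a relative form of Eliashberg's theorem [15] that all tight structures on $\mathbb R^3$ are contactomorphic.

**Lemma 2.** *For $j=1,2$, let $\Omega_j$ be tight and $L_j\subset\Omega_j$ horizontal, with $(\Omega_j,L_j)$ diffeomorphic to $\mathbb R^3$ with a closed half-axis. Every contactomorphism $\phi$ between neighborhoods of $L_1$ and $L_2$ with $\phi(L_1)=L_2$ agrees near $L_1$ with a contactomorphism $\Omega_1\to\Omega_2$.*

*Proof.* By uniqueness of tubular neighborhoods, identify both pairs with $(\mathbb R^3,L)$ so that $\phi$ is the identity near the half-axis $L$. Let $S_i$ be the sphere of radius $i\ge1$. Deform it near $L$ so that it meets $L$ only in a meridian disc from (F1), and contains a standard collar on both sides of that disc's boundary. Apply (F2) to the complementary discs. This extends $\phi$ to a neighborhood of $L\cup\bigcup_iS_i$, after the spheres have been slightly moved in each manifold.

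The complement of a thin regular neighborhood of this set is a disjoint union of closed balls, one inside $S_1$ and one in each shell. A diffeomorphism of $S^2$ extends over the ball, so $\phi$ extends smoothly over each of them. By (F3), each extension can be deformed, relative to the boundary, into a contactomorphism. ∎

*Proof of sufficiency in Theorem 1(b).* By (F1) and Lemma 2, a global contactomorphism takes the integrator, with the ray of Lemma 1, to the given system with the ray $L$. It transforms the inputs by a smooth invertible matrix. It therefore preserves Definition 1, calibration and boundedness on bounded sets. Horizontal rays exist by [15]. ∎

*Proof of sufficiency in Theorem 2.* Take coordinates (F1) with $\gamma=[0,1]\times\{0\}$. Lemma 2 gives a contactomorphism $\phi$ from the entire half-space $\{x>0\}$, with the form $dz-y\,dx$, onto $\Omega$. It agrees with the chart on a neighborhood $O$ of $(0,1]\times\{0\}$.

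For a smooth $h(\rho)>0$, define
$$\beta_h(\rho,\theta)=(\rho,\ h'\theta_1-h\theta_2/\rho,\ h\theta_1).$$
This is a diffeomorphism from $\{\rho>0\}$ onto the half-space, and it pulls $dz-y\,dx$ back to $h\varpi$. Choose $h$ flat at $0$, with $h$ and $h'$ so small that $\beta_h$ maps $\{0<\rho\le1,\ \rho|\theta|\le1\}$ into $O$. Then $\beta=\phi\circ\beta_h$ is smooth up to $\rho=0$. So are the closed-loop velocities $\dot x$ and $\dot y$, which vanish there and determine $u$. ∎

## V. Four or More States: Steering Families of Trajectories

From now on $k=n-1\ge3$.

### A. Plugs

A nowhere zero horizontal field $X$ is *regular* if the vectors $\operatorname{ad}_X^if_j$ span every tangent space. This is the Kalman rank condition along trajectories. It is an open condition and is unaffected by rescaling $X$. By Coron's theorem [22], regular fields are dense, in the Whitney $C^\infty$ topology, among nowhere zero horizontal fields. Using a cutoff, the perturbation can be made to vanish near a closed set around which $X$ is already regular.

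A *box* is a flow box $I\times U$ of a regular field, with $U\subset\mathbb R^k$ open and convex. In it,
$$\Delta=\operatorname{span}(\partial_t,Y(t,x)),\qquad Y(t,x)\in\mathbb R^k,$$
and the vectors $\partial_t^iY$ span $\mathbb R^k$ at each point. Thus $Y(\cdot,x)$ lies in no hyperplane on any interval. It follows that the *nondegenerate* points, where $Y,\dots,\partial_t^{k-1}Y$ are independent, are dense on every vertical line.

A *plug* is a nowhere zero field, equal to $\partial_t$ off a compact subset of the box, all of whose orbits run from the bottom to the top. Its *holonomy* is the resulting diffeomorphism of $U$. A diffeomorphism is *realizable in* an interval $J$ if it is the holonomy of a horizontal plug supported in $J\times U$. Three properties are immediate.

- **(P1)** Plugs persist under small perturbations with fixed compact support, and the holonomy varies continuously.
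- **(P2)** Plugs supported in disjoint regions $\{x\in K_i,\ t_i^-(x)\le t\le t_i^+(x)\}$ combine into a plug with holonomy $g_N\cdots g_1$, provided every vertical line meets the regions in the order of their indices.
- **(P3)** If two plugs have the same holonomy, a compactly supported diffeomorphism of the box takes the oriented orbits of one to those of the other. To construct it, match orbits by their entry points.

Let $G(U)$ be the group of diffeomorphisms of $U$ that are isotopic to the identity with compact support. A diffeomorphism $x\mapsto x+H(x)e$ is *directional* along $e$. Directional maps along any fixed basis generate $G(U)$, since a map close to the identity can be applied one coordinate at a time.

**Lemma 3.**

*(a) Every $g$ with support in a fixed compact set and sufficiently $C^1$-close to the identity is realizable in $J$, over $\operatorname{supp}g$. The plug tends to $\partial_t$ in $C^\infty$ as $g\to\mathrm{id}$ in $C^\infty$. If $Y$ is independent of $x$, only $\sup\|Dg-I\|$ needs to be small, whatever the support.*

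*(b) If $g$ is realizable in the lower half of $J$, it is realizable in $J$ for every sufficiently small perturbation of $Y$, over the same compact set.*

*(c) Let $\lambda:U\to I$ be smooth, and let $h_\sigma$, $0\le\sigma\le1$, be a smooth family of functions supported in a compact set $K$. The time-one map of $h_\sigma(x)Y(\lambda(x),x)$ is a $C^1$ limit of holonomies of horizontal plugs supported over $K$, arbitrarily near the graph of $\lambda$. We call these plugs slides.*

*Proof.* (a) This is the usual Gramian argument; compare [23]. For a bump function $b\ge0$ in $J$, solve $\dot\xi=b(t)\langle a,Y(t,x)\rangle Y(t,\xi)$ starting from $x$. At $a=0$, the derivative of the endpoint in $a\in\mathbb R^k$ is the invertible matrix $\int bYY^\top dt$. So the endpoint equals $g(x)$ for a small smooth $a(x)$ that vanishes off $\operatorname{supp}g$. Each map $x\mapsto\xi(t)$ is close to the identity, so the curves form a plug. If $Y=Y(t)$, then $a(x)$ is linear in $g(x)-x$.

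(b) Keep the coefficients of the plug in the frame $(\partial_t,Y)$, and correct the small holonomy error by (a).

(c) Replace $t$ by $t-\lambda(x)$. In the new coordinates, use $\partial_t+\sigma'(t)h_{\sigma(t)}(x)Y$, where $\sigma$ rises from $0$ to $1$ on a short interval around $0$. ∎

### B. The chained model

**Lemma 4.** *For $U=\mathbb R^k$ and $Y=v(t)=(1,t,\dots,t^{k-1})$, every $g\in G(\mathbb R^k)$ is realizable in every interval $J$.*

*Proof.* Write $x=(y,x')$, $v=(1,\nu(t))$ and $d=k-1\ge2$. It suffices to treat $g$ directional along a vector $e=(1,e')$. Time shifts, combined with linear maps preserving $y$, are symmetries. So we may assume that $0$ is inside the lower half of $J$ and that $e'\ne0$.

Homotheties are also symmetries, so it is enough to realize $g^\epsilon(x)=\epsilon g(x/\epsilon)$ for one $\epsilon>0$. By Lemma 3(a), used in the upper half of $J$, it then suffices to realize in $(-\mu,\mu)$, for small $\mu$, a map $E\circ g^\epsilon$ with $\|DE-I\|=O(\mu)$.

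*Step 1: A fold.* Fix distinct $\tau_1,\dots,\tau_d\in(-1,1)$. Take a compactly supported isotopy $\phi_\sigma$ of the strip $(-1,1)\times\mathbb R$, with coordinates $(t/\mu,y)$, starting at the identity. Choose it so that the curve $s\mapsto\phi_1(s,0)$ contains successive segments on which $t/\mu$ equals $\tau_1,\dots,\tau_d,\tau_1,\dots$. The number of cycles depends only on $d$ and is specified in Step 2.

Let $\sigma(x')$ be a bump function equal to $1$ near $0$. Consider the horizontal field whose planar part is $(\phi_{\sigma(x')})_*\partial_t$. If $\nu$ were zero, this would be a plug with identity holonomy. Since $\nu=O(\mu)$, it is a plug with holonomy $\mathrm{id}+O(\mu)$ in $C^1$.

Near the orbit entering at $0$, use the planar parameter $s$ and the entry point $x$ as coordinates. Along that orbit the input vector is $(1,\omega(s))$. Differentiating $x'(s)=x'(-1)+\int\nu\,dy$ with respect to the entry point gives
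$$\omega=O(\mu),\qquad\dot\omega(s)=\mu\det D\phi_1(s,0)\;\nu'(t(s)).$$
On the chosen segments, $-\dot\omega$ is thus a positive multiple of $\kappa_i=-\nu'(\mu\tau_i)$. These vectors form a basis of $\mathbb R^d$.

*Step 2: Linear flows.* Consider the frozen system $\dot x\in\mathbb R\,(1,\omega(s))$. With $z=x'-y\omega$, it reads $\dot z=-y\dot\omega$, with $y(s)$ free. On the $j$th segment, take a bump function $b_j\ge0$ with $-\int b_j\dot\omega=\kappa_{i(j)}$. Prescribe
$$y(s)=a(s)y_0+\sum_jb_j(s)\big(c_jy_0+l_j(z(s))\big).\tag{4}$$
Here $y_0$ is the initial value, $0<a\le1$, $a=1$ near the ends, $c_j\ge0$, and $l_j$ is linear with $l_j(\kappa_{i(j)})=0$. The resulting linear maps $L(s)$ are invertible, because the coefficient of $y_0$ is positive. As $\|a\|_{L^1}\to0$, segment $j$ acts by
$$z\mapsto z+(c_jy_0+l_j(z))\kappa_{i(j)}.$$

Put $\zeta=e'-\omega(-1)\neq0$. Because $d\ge2$, Gaussian elimination gives matrices $R_\pm$ with $R_\pm\zeta=\pm\kappa_1$. Each is a product of maps $z\mapsto z+l(z)\kappa_i$ with $l(\kappa_i)=0$, whose number is bounded in terms of $d$. Let $S_c$ be the shear $z\mapsto z+cy_0\kappa_1$. Provide enough cycles to perform, in this order,
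$$R_-,\ S_c,\ R_-^{-1},\qquad R_+,\ S_c,\ R_+^{-1}.$$
The first triple sends $z$ to $z-cy_0\zeta$, and the second undoes this. Let $s_*$ be a time between them.

Build a smooth path $L_\sigma$, with $L_0\equiv I$, in three stages. First lower $a$ from $1$ until it is very small in $L^1$. Next scale all the $l_j$ up from zero, with $c=0$. Finally raise $c$ to $1$. Throughout, $L_\sigma(1)=I+O(\mu)$. For $\sigma=1$, the line $L_1(s_*)^{-1}\mathbb R(1,\omega(s_*))$ is defined by $z(s_*)=0$. It is therefore spanned by a vector $\tilde e$ as close to $e$ as we wish.

*Step 3: Localization.* Choose a compactly supported $\sigma(x)$, equal to $1$ on a large ball, with $|x||\nabla\sigma|$ very small. The maps $x\mapsto L_{\sigma(x)}(s)x$ are proper local diffeomorphisms, hence diffeomorphisms. They define a plug of the frozen system whose holonomy has derivative $I+O(\mu)$.

In the flow coordinates of this plug, the input direction at $s_*$ is $\tilde e$ over the ball. Insert there a slide approximating the conjugate of $g$ by a near-identity linear map that takes $e$ to $\tilde e$. The holonomy becomes $E_0\circ g$, with $\|DE_0-I\|=O(\mu)$.

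Finally, under $x\mapsto x/\epsilon$, the true system around the folded orbit converges to the frozen one. By (P1), this plug can be inserted there for small $\epsilon$. The total holonomy has the required form. ∎

### C. Diffeomorphisms with small support

At a nondegenerate point $(t_0,x_0)$, let $W$ have the columns $\partial_t^iY/i!$, $0\le i<k$. Rescale by
$$t=t_0+\tau\tilde t,\qquad x=x_0+WD_\tau\tilde x,\qquad D_\tau=\operatorname{diag}(\tau^k,\dots,\tau^{2k-1}).\tag{5}$$
By Taylor's formula, $\tau^kY$ becomes $v(\tilde t)+O(\tau)$, with all derivatives, on compact sets. Let $B_R$ denote the ball of radius $R$.

**Lemma 5.** *There is $R=R(k)$ such that, for all small $\tau$, every $g\in G(B_1)$ is the holonomy of a horizontal plug supported in $(-1,1)\times B_R$, in the coordinates (5). The bound on $\tau$ is independent of $g$ and is uniform on compact sets of nondegenerate points.*

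We call this region a *chamber*, $B_R$ its *footprint*, and $B_1$ its *core*.

*Proof.* Fix $c\in G(\mathbb R^k)$ equal to $\Lambda=D_{1/2}$ on $B_1$. By Lemmas 4 and 3(b), for all small $\tau$ we can realize $c$ in $(-1,-\frac12)$ and $c^{-1}$ in $(\frac12,1)$, over a fixed ball $B_R$.

Apply this at the scales $2^{-j}\tau$, $0\le j<N$. The plugs at negative times compose to a map $C_N$ equal to $\Lambda^N$ on $B_1$. Those at positive times compose to $C_N^{-1}$. For $N$ large, depending on $g$, the same lemmas at scale $2^{-N}\tau$ realize $\Lambda^Ng\Lambda^{-N}=C_NgC_N^{-1}$ in $(-2^{-N},2^{-N})\times B_R$. The total holonomy is $g$. ∎

Given a compact $K\subset U$, call a diffeomorphism *$\delta$-fine* if it is a finite product of elements of groups $G(O_i)$, where the $O_i\subset K$ are disjoint open sets of diameter less than $\delta$.

**Lemma 6.** *For every $J$ and $K$, there is $\delta>0$ such that all $\delta$-fine diffeomorphisms are realizable in $J$.*

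*Proof.* It suffices to find finitely many disjoint chambers in $J\times U$ whose cores cover $K$. We then take $\delta$ to be a Lebesgue number and distribute the commuting factors among the chambers. By covering $K$ with finitely many compact sets and giving them disjoint subintervals of $J$, we may assume that $\bar J\times K$ consists of nondegenerate points.

Take a $\tau^{2k}$-net of $K$, with $O(\tau^{-2k^2})$ points, and at least $c/\tau$ levels in $J$ spaced $3\tau$ apart. At one level, consider the norms $|w|_x=|D_\tau^{-1}W(t,x)^{-1}w|$. On their balls of bounded radius, these norms vary by a factor $1+O(\tau)$.

Choose a maximal disjoint family of balls of radius $1/5$ centered in $K$. The concentric balls of radius $1/2$ cover $K$. By comparison of volumes, the family splits into $q=q(k)$ subfamilies, each with disjoint footprints. One subfamily covers, by its balls of radius $1/2$, at least a fraction $1/q$ of the net points not yet covered. Use it at this level.

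After all levels, at most $O(\tau^{-2k^2})(1-1/q)^{c/\tau}$ net points remain, which is less than $1$ for small $\tau$. The net has mesh $O(\tau)$ in the norms above, so the cores cover $K$. ∎

### D. Arbitrary holonomy

**Proposition 2.** *In any box with $k\ge3$, every $g\in G(U)$ is the holonomy of a regular horizontal plug.*

*Proof. Step 1: Reduction to thin tubes.* Factor $g$ into maps with small supports. We may then assume, in suitable linear coordinates and after shrinking $I$, that $U$ is a cube and no component of $Y$ vanishes. We show that $g$ is realizable in every $J\subset I$.

We may take $g$ directional along a coordinate $r$. By composing it with a long flow of $\chi\partial_r$, $\chi\ge0$, we write it as a quotient of two *forward* maps, meaning maps that never decrease $r$. Since $r$ can be reversed, it is enough to treat $g=\mathrm{id}+H\partial_r$ with $H\ge0$. Let $y$ be another coordinate, and normalize $dy(Y)=1$.

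Cut $J$ into $14\cdot2^{k-1}$ intervals. Choose $\delta$ from Lemma 6 for all of them, with $K$ a large compact subcube. Take a partition of unity $\chi_1,\dots,\chi_{2^{k-1}}$ in the variables other than $r$, with each $\chi_i$ supported in disjoint closed cubes much smaller than $\delta$. The successive quotients of the maps $\mathrm{id}+(\chi_1+\dots+\chi_i)H\partial_r$ are forward, and each is supported in disjoint thin tubes.

Disjoint tubes can be treated simultaneously. So it suffices to write a forward $g$, supported in one tube $T$, as
$$g=\Psi^{-1}F^{-1}C\,\Psi.\tag{6}$$
Here $\Psi$ must be a product of six $\delta$-fine maps, $F$ must be $\delta$-fine, and $C$ must be realizable in a prescribed interval $J'$. All supports must lie over a prescribed neighborhood of $T$.

*Step 2: A zigzag.* Pick $t_-<t_+$ in $J'$, and let $\bar Y$ be the mean of $Y$ over $[t_-,t_+]$. Near the axis of $T$, use coordinates $(y,z)$, $z=(r,z'')$, in which $\bar Y=\partial_y$ and the axis is $y=0$, $z''=0$. Since $Y(\cdot,x)$ lies in no hyperplane, there is $m>0$ such that every vector $(1,w)$ with $|w|\le2m$ lies in the convex hull of $Y([t_-,t_+],x)$.

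For small $\ell$, consider the zigzag with vertices
$$p_j=((-1)^j\ell,\ 2m\ell j,\ 0),\qquad0\le j\le N,$$
positioned to extend past both ends of $T$. Its edges have slope $m$. We replace edge $j$ by a nearby *leg*, a solution of
$$dx/dy=Y(\lambda_j(y),x),\qquad|y|\le\ell,$$
where $\lambda_j$ takes values in $[t_-,t_+]$, equals $t_+$ near $p_{j-1}$, and equals $t_-$ near $p_j$.

To do so, first fix very short end pieces with these constant values of $\lambda_j$. The segment joining them has slope less than $2m$. Next choose chambers at levels in $(t_-,t_+)$, whose cores contain round balls $P_j$ centered at $p_j$ and whose footprints are much smaller than the end pieces. By the relaxation theorem, a smooth $\lambda_j$ makes the solution follow the broken curve as closely as desired. Its ends then lie in $P_{j-1}$ and $P_j$.

The initial points whose solutions meet a given curve form a null set in $\mathbb R^{k-1}$, since $k-1\ge2$. Moving the initial points slightly therefore makes the legs disjoint. Join consecutive legs by caps in $P_j\cap\{(-1)^jy\ge\ell\}$, on each of which $y$ has one critical point. This gives a smooth embedded arc $\Gamma$. Let $\Gamma_j$ be leg $j$ together with the cap that follows it.

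*Step 3: A chain of plugs.* Take a slide at level $\lambda_j(y)$, supported over a thin neighborhood $S_j$ of leg $j$. Let it push the whole leg toward its end, with $h=0$ where $(-1)^jy\ge\ell$. For a strong enough push, its holonomy $F_j\in G(S_j)$ maps $\Gamma_j$ into $P_j$. Choose the $S_j$ disjoint, with $S_j$ meeting only footprints $j-1$ and $j$.

Slide $j$ passes above chamber $j-1$ and below chamber $j$. So (P2) applies to the sequence slide 1, chamber 1, slide 2, and so on, however large $N$ is.

Put $Q_j=F_j^{-1}(P_j)\supset\Gamma_j$. Given $h_j\in G(Q_j)$, realize $F_jh_jF_j^{-1}$ in chamber $j$. The set $Q_j\subset P_j\cup S_j$ misses $S_i$ for $i<j$. Hence the total holonomy is
$$C=F\,h_N\cdots h_1,\qquad F=F_N\cdots F_1,\tag{7}$$
and $F$ is $\delta$-fine.

*Step 4: Moving the tube onto the chain.* The end map of an $r$-preserving isotopy supported in a thin tube is a product of two $\delta$-fine maps. To obtain one factor, evaluate the isotopy at an $r$-dependent time that equals $0$ and $1$ on alternating short intervals.

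One such map takes the axis onto the zigzag with rounded corners. A fine map, translating in $z$ near the midpoints of the edges, makes this curve agree with $\Gamma$ near $y=0$. Now consider the disjoint cylinders
$$\{0<(-1)^jy<2\ell,\ \ |z-z(p_j)|<\tfrac32m\ell\},\qquad 0<j<N.$$
In each, the two curves are arcs that agree near the base and have a single critical point of $y$. Such arcs are unknotted, so one more fine map takes the first to the second.

The axis is thereby divided at points $r_0<\dots<r_N$ into segments that land in $\Gamma_1,\dots,\Gamma_N$, with $T$ strictly between $r_0$ and $r_N$. Precede these maps by an $r$-preserving contraction of $T$ toward its axis. We obtain a product $\Psi$ of six fine maps, and $\eta>0$, such that
$$\Psi(T_j)\subset Q_j,\qquad T_j=T\cap\{r_{j-1}-\eta\le r\le r_j+\eta\}.$$

*Step 5: Conclusion.* Let $\psi_j(r)$ increase from $0$ to $1$ within distance $\eta$ of $r_j$. Set $G_j=(1-\psi_j)g^{-1}+\psi_j\,\mathrm{id}$. This is a diffeomorphism, because $g^{-1}$ never increases $r$. We have $G_0=\mathrm{id}$ and $G_N=g^{-1}$. The directional maps $g_j=G_j^{-1}G_{j-1}$ are supported in $T_j$, and $g=g_N\cdots g_1$. Taking $h_j=\Psi g_j\Psi^{-1}$ in (7) proves (6).

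Finally, realize the original $g$ in a lower part of the box and perturb the plug to a regular one by [22]. Correct the holonomy in the remaining part by Lemma 3(a). The correction is $C^\infty$-small, so it preserves regularity. ∎

**Proposition 3.** *Let $\Omega\subset\mathbb R^n$ be open and connected, $n\ge4$, and let $C\subset\Omega$ be relatively closed. Let $Z$ be a nowhere zero field on $\Omega$ that is horizontal and regular near $C$. Suppose that $Z$ is homotopic to a horizontal field through nowhere zero fields, relative to a neighborhood of $C$. Then, for every continuous $\varepsilon(x)>0$, there is a diffeomorphism $\Phi$ of $\Omega$, equal to the identity near $C$, such that $|\Phi(x)-x|<\varepsilon(x)$ and $\Phi_*Z$ is horizontal.*

*Proof.* By [22], we may take the horizontal end of the homotopy to be regular. Using a partition of unity, pass from it to $Z$ in a locally finite sequence of steps. Step $j$ changes the field on a compact set $K_j\subset\Omega\setminus C$, by at most a quarter of its length. We maintain that the current field is a regular section of $\Delta$ pulled back by the diffeomorphisms constructed so far.

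Subdivide one step by a partition of unity on a cubical grid of small mesh $\eta$. Group the cubes into $q(n)$ classes, so that cubes of one class are separated by a large fixed multiple of $\eta$. Make the change one class at a time.

Near each cube, all intermediate fields stay within $45^\circ$ of a constant vector. The cubes of one class therefore lie in disjoint boxes of the current field, of diameter $O(\eta)$. In each box, the next field is, after rescaling, a plug with holonomy in $G(U)$. Proposition 2 and (P3) give a diffeomorphism supported in these boxes that makes the next field regular and horizontal.

Step $j$ is thus achieved by a diffeomorphism $\Phi_j$, supported near $K_j$, with displacement $O(q\eta)$. We may assume that $\varepsilon$ is $\frac12$-Lipschitz and at most $\frac12\min(1,\operatorname{dist}(\cdot,\partial\Omega))$. Make the displacement of $\Phi_j$ less than $2^{-j-1}$ times the minimum of $\varepsilon$ on its support. The compositions $\Phi_1\circ\cdots\circ\Phi_j$ stabilize locally. Their limit is an injective local diffeomorphism within $\varepsilon$ of the identity. It is proper, and therefore onto. ∎

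## VI. Final Approach and Eigenvalue Assignment

*Proof of Theorem 1(a).* After a change of coordinates, $L$ is straight. Put $\Omega=\mathbb R^n\setminus L$.

*Step 1: The chart near $\rho=0$.* We use a higher-order $\sigma$-process, in the spirit of [4]. Take a regular field $X$ near $0$, with $X(0)$ a unit vector that does not point along $L$. Take a box for $X$ centered at the target. After a linear change of the transversal coordinates,
$$Y_j(t,0)=t^{a_j}+O(t^{a_j+1}),\qquad0=a_1<\dots<a_k.$$
Fix $N=a_k+2$. Let $\xi(\rho,\vartheta)$ be the value at $\sigma=1$ of the solution of
$$\frac{dx}{d\sigma}=\rho^N\sigma^N(e_1^\top\sigma^{-A}\vartheta)\,Y(\sigma\rho,x),\qquad x(0)=0.$$
The right side is continuous at $\sigma=0$, since $A$ is Hurwitz. So $\xi$ is smooth for $|\vartheta|\le3$ and small $\rho\ge0$. Define, in box coordinates,
$$\beta_0(\rho,\theta)=(\rho,\xi(\rho,\rho\theta)).$$
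The orbits of (2) are $\sigma\mapsto(\sigma\rho,\sigma^{-A}\theta)$. The map $\beta_0$ sends them to horizontal curves with velocity
$$Z=-\rho\,(\partial_t+\rho^N\theta_1Y).\tag{8}$$

In the $C^1$ norm on $|\vartheta|\le3$,
$$\xi_j=\rho^{N+a_j}\left[e_1^\top\big((N+a_j+1)I-A\big)^{-1}\vartheta+O(\rho)\right].$$
The $k$ row vectors here are independent. Indeed, clearing the inverses in a nontrivial relation would give $e_1^\top p(A)=0$ for a nonzero polynomial $p$ of degree less than $k$. This is impossible for a companion matrix. So, for small $\rho_0$, the map $\beta_0$ embeds
$$\mathcal H=\{0<\rho\le2\rho_0,\ \rho|\theta|\le2\}.$$

The field (8) is regular on $\beta_0(\mathcal H)$ if $\rho_0$ is small. To see this, recall that the Kalman rank is invariant under feedback. It therefore depends only on the point and on the derivatives of the control $\rho^N\theta_1$ along the trajectory. Its $t$-derivatives up to order $a_k$ are $O(\rho)$, so the rank is that of $X$.

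*Step 2: Extension of the chart.* On a narrow truncated cone around $X(0)$, both $t/|x|$ and the radial derivative of $t$ are close to $1$. Interpolate between $t$ and $|x|$ to obtain a function $\varrho$ with positive radial derivative and with $\varrho/|x|$ as close to $1$ as desired. After reducing $\rho_0$, it equals $t$ on $\beta_0(\mathcal H)$.

Together with the stereographic projection of $x/|x|$ from the direction of $L$, the function $\varrho$ identifies $\Omega$ with $(0,\infty)\times\mathbb R^k$. In these coordinates, $\beta_0$ is a family of embeddings of the ball $|\vartheta|\le2$ into $\mathbb R^k$, indexed by $\rho$. By the disc theorem and isotopy extension, it extends to a smooth family of diffeomorphisms of $\mathbb R^k$, defined for all $\rho>0$. Thus $\beta_0$ extends to a diffeomorphism of $\{\rho>0\}$ onto $\Omega$, with $\varrho\circ\beta_0=\rho$. Let $Z$ now denote the image of (2) on all of $\Omega$.

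*Step 3: Making the field horizontal.* Let $C=\beta_0\{0<\rho\le\rho_0,\ \rho|\theta|\le1\}$. In the coordinates $(\rho,\vartheta)$, deform $\Omega$ into $\beta_0(\mathcal H)$ while fixing a neighborhood of $C$. Express $Z$ in a global frame beginning with $f_1,f_2$, and compose its coefficients with this deformation. This is a homotopy to a horizontal field, so Proposition 3 applies. Take its error function to be a small multiple of $|x|$.

Put $\beta=\Phi\circ\beta_0$, and define $u$ by $\Phi_*Z=u_1f_1+u_2f_2$. The closed loop is (2), and $\rho/|x|$ is as close to $1$ as required. Near $\rho=0$ we have $\beta=\beta_0$, and $u$ is given by (8). So both maps are smooth up to $\rho=0$, with the boundary values of Definition 1.

Finally, apply Proposition 3 to a constant field on $\mathbb R^n$, with $C$ empty. The forward orbit of $0$ under the resulting field is a horizontal ray. ∎

## VII. Conclusion

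For two independent inputs satisfying the rank condition on $\mathbb R^n$, with $n\ge4$, the polar method always applies. Its discontinuity can be confined to one trajectory, and Cartesian stability need not be given up. For three-state contact systems, tightness is the exact condition. We have not settled three-state systems whose first bracket degenerates somewhere, or whether the feedback for $n\ge4$ can be made locally bounded while keeping (2).
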